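# The Price of Pausing in Multi-Fidelity Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robot with several simulators would like to correct each modeling error in the cheapest simulator that does not share it. Whether it can do so depends on whether it may stop in the middle of a real episode to run a simulation. We consider a chain of optimistic simulators, each wrong on an unknown set of state/action pairs, and charge for simulated samples, suboptimal real episodes, and pauses. The minimax cost is determined for all prices and error counts, up to a factor polynomial in the horizon, the chain length, the inverse accuracy, and the logarithm of the number $n$ of pairs. When pauses are free, each level pays only for the errors of the level below it. When pauses are forbidden and the noise is unrestricted, the chain is no better than its best single simulator, sampled once before the robot starts. The gap between the two cases can reach $\sqrt n$, and this is tight.**

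***Index Terms*—Reinforcement Learning, Multi-Fidelity Simulation, Sample Complexity, Decision-Time Planning**

## I. INTRODUCTION

Robots are often accompanied by several simulators, ranging from a crude kinematic model to an expensive physical one. Cutler, Walsh, and How [1] arrange such simulators in an optimistic chain. Their Multi-Fidelity Reinforcement Learning (MFRL) agent moves in both directions along the chain, so that a surprise in the real world can be investigated in simulation.

The timing of that investigation depends on the hardware. A manipulator can hold still while a simulation runs, but a skidding car must finish its maneuver. Ref. [1] cites robots of the second kind as a reason to limit switching, and it distinguishes agents that resume where they stopped from agents that restart. It does not determine what the inability to pause costs.

In this paper we ask: *what is a chain of simulators worth when pausing the robot has a price?*

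Suppose there are $n$ state/action pairs, and level $d$ has price $c_d$ and is wrong on at most $k_d$ unknown pairs. Level $0$ is free and level $D$ is the real world. The two extreme answers are

$$\sum_{d=1}^{D}c_dk_{d-1}\quad\text{with free pauses},\qquad\qquad \min_{0\le j<D}\,(c_jn+c_Dk_j)\quad\text{with no pauses}.$$

In the first case, every level pays only for the errors of its predecessor. In the second, the best worst-case strategy samples one simulator everywhere and leaves all remaining errors to the real world.

Our main contributions are (1) a formula for the minimax cost that covers every price of pausing and every bound on the branching of the real dynamics, (2) a nested rehearsal algorithm whose overhead is polynomial in the length of the chain, and (3) matching lower bounds. These results identify when transfer in both directions can improve on transfer in one.

## II. RELATED WORK

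MFRL [1] extends the unidirectional transfer of Mann and Choe [2]. Its bound at each level is polynomial in the size of the whole model. By contrast, our bounds depend on the number of errors and come with lower bounds for all agents.

The closest work is that of Jiang [3], who measures one fully known model by the number of pairs on which it is wrong. He shows that a single error can make the model useless. He also shows that, if partially repaired models remain optimistic, the number of real trajectories need not depend on the size of the state/action space. We adopt this error measure and a condition of the same kind. Qu et al. [4] study one source environment known through data, under separation and reachability conditions. Neither setting has a costly simulator that the agent might wish to query during an episode.

Multi-fidelity bandits [5] and minimax tree search [6] trade price against a known bias bound. The learner there chooses where to query every oracle, so pausing plays no role.

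Simulating from the current state is the basis of real-time dynamic programming [7] and sparse sampling [8]. Alver and Precup [9] compare such decision-time planning with background planning. These works do not consider a priced chain of imperfect simulators. Sparse sampling also continues to simulate at every step, whereas our agents must have finite lifetime cost.

Several of our tools are borrowed. The report rule in Section V-A is a form of Delayed Q-learning [10]. The reuse of a hidden sample through threshold tests follows the idea of the Ladder [11]. Algorithm 2 uses "known" pairs as in R-max [12], and using expensive levels with small probability comes from randomized multilevel Monte Carlo [13].

## III. BACKGROUND AND ASSUMPTIONS

### A. Episodic Reinforcement Learning

States are divided into layers $1,\dots,H$, and there is a terminal state $\mathsf{end}$. Each nonterminal state has a nonempty set of actions, and there are at most $n$ state/action pairs. Episodes start from a distribution $\mu$ on layer 1. This structure is known to the agent and shared by the environments $\Sigma_0,\dots,\Sigma_D$.

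For a pair $z$ in layer $h$, environment $\Sigma_d$ specifies a law $P_d(z)$ for the *outcome* $(r,s')$. Here $r\in[0,1]$, and $s'$ is in layer $h+1$ or is $\mathsf{end}$. For a function $V$ with $V(\mathsf{end})=0$, write $P_dV(z)=\mathbb E[r+V(s')]$.

The real world is $\Sigma_D$. Its optimal value functions are $Q^*$ and $V^*$, and $v^*=\mathbb E_\mu V^*$. The *regret* over $T$ real episodes is $Tv^*$ minus the expected total reward.

### B. Simulator Assumptions

**Assumption 1.** *There are unknown sets of pairs $W_0\supseteq W_1\supseteq\dots\supseteq W_D=\emptyset$ such that $P_d(z)=P_D(z)$ for $z\notin W_d$. The agent knows integers $n\ge k_0\ge\dots\ge k_{D-1}\ge3$ with $|W_d|\le k_d$.*

**Assumption 2.** *Every simulator is optimistic for one step: $P_dV^*(z)\ge Q^*(z)$ for all $d$ and $z$.*

**Assumption 3.** *Each real law $P_D(z)$ has at most $b$ outcomes, for a known $b\in\{1,2,\dots,\infty\}$.*

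Setting $b=\infty$ removes the last restriction. If no free model is available, we may adjoin a path of states that pay 1, let $\Sigma_0$ send every pair there with reward 1, and take $k_0=n$.

By backward induction, Assumption 2 implies that each simulator's optimal Q-function dominates $Q^*$. Domination of this weaker type, which Ref. [1] uses, does not suffice for bounds in terms of error counts. Suppose every starting action leads to one state, which pays 1 in simulation. In reality that state pays 0, and one hidden action leads to a different state that pays 1. Only two pairs are wrong, yet finding the hidden action takes $\Omega(n)$ real episodes (compare [3]).

### C. Pauses and Cost

The agent plays an infinite sequence of real episodes. Between them, it may sample any pair in any $\Sigma_d$ with $d<D$.

**Definition 1.** *A* pause *is a real step at which the agent samples simulators after seeing the state and before acting. A real episode is* suboptimal *if its expected return, given the history before it begins, is below $v^*-\epsilon$.*

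This is an episodic version of the sample complexity criterion in [1]. The expectation includes the agent's random choices at the start of the episode and during it.

**Definition 2.** *Fix prices $0=c_0<c_1\le\dots\le c_D$ and $\sigma\in[0,\infty]$. The agent pays $c_d$ per sample from $\Sigma_d$ for $d<D$, $c_D$ per suboptimal real episode, and $\sigma$ per pause. The* minimax cost *$C^*$ is the infimum of those $C$ for which some agent's lifetime cost is at most $C$ with probability at least $0.99$, on every chain satisfying Assumptions 1–3.*

We write $\approx$ for equality up to a factor polynomial in $H$, $D$, $1/\epsilon$, and $\log n$. The polynomial is universal, so its degree does not depend on $D$ or $H$.

## IV. THE COST OF A SIMULATOR CHAIN

### A. A Skidding Example

Consider a car with a free simulator $\Sigma_0$ and a costly simulator $\Sigma_1$. Both overlook a skid, which in reality sends the car to a random member of a hidden set of $k$ states. At each of these states, one of two steering actions causes a crash. The crashes are modeled by $\Sigma_1$ but not by $\Sigma_0$, so $\Sigma_1$ has only one error.

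A car that can pause observes where it has landed and asks $\Sigma_1$ how to steer. It uses $O(k)$ samples and never crashes.

A car that cannot pause must ask in advance, but does not know which states to ask about. It must either search a constant fraction of the state space in $\Sigma_1$ or crash $\Omega(k)$ times. Returning to the simulator after a crash helps little, because the next skid will probably land elsewhere.

### B. Theoretical Analysis

The following theorem shows that obstructions of this type determine the cost of every chain. For $j<d$, let

$$K_{j,d}=\min\{k_j,\;b\,k_{d-1}\}.$$

This measures how many errors of level $j$ can be hidden directly behind errors of level $d-1$.

**Theorem 1.** *Let $H\ge2$ and $0<\epsilon\le1/10$. Then $C^*\approx\Phi$, where*

$$\Phi=\min_{0\le j<D}\Big\{c_jn+\sum_{d=j+1}^{D}\big[\,c_dk_{d-1}+\min\{\sigma,c_d\}\,K_{j,d}\,\big]\Big\}.\tag{1}$$

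*The lower bound holds in the form $C^*\ge\Phi/(600(2D+1))$.*

In (1), one level $j$ is sampled everywhere and each higher level pays for its predecessor's errors. The hidden errors are paid for either by pausing or by sampling at level $d$, whichever is cheaper. All proofs are in the Appendix.

**Corollary 1.** *Under the conditions of Theorem 1:*

1) *If $\sigma=0$, then $C^*\approx\sum_{d=1}^Dc_dk_{d-1}$.*
2) *If $\sigma=b=\infty$, then $C^*\approx\min_{j<D}(c_jn+c_Dk_j)$. This is attained by an agent that uses one simulator and draws all its simulated samples before the first real episode.*
3) *The largest ratio between the costs for $\sigma=\infty$ and $\sigma=0$, over all prices and error counts, is $\approx\min\{b,\sqrt n\}$. It is reached with $D=2$.*
4) *If $b=\infty$ and $\Sigma_1,\dots,\Sigma_{D-1}$ can only be run along trajectories starting from $\mu$, then the minimax cost is $\approx c_Dk_0$ for every $\sigma$.*

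Part 2 says that unidirectional transfer is minimax optimal for a robot that cannot pause and faces unrestricted noise. Part 4 supports the suggestion in [1, Sec. VII] that generative access can matter: without it, the costly simulators have no worst-case value.

The lower bound in Theorem 1 follows from the next lemma, which formalizes the skidding example.

**Lemma 1.** *Suppose an agent's cost is at most $C$ with probability at least $0.99$ on every chain. Then, for all $0\le j<d\le D$,*

$$\text{(a)}\ \ 600\,C\ge c_dk_{d-1},\qquad\text{(b)}\ \ 600\,C\ge\min\big\{c_{j+1}n,\ \min\{\sigma,c_d\}K_{j,d}\big\}.$$

## V. LEARNING ALGORITHMS

We first construct two learners with average regret at most $\xi\in(0,1)$ over a prescribed number of episodes. We then combine copies of them into a lifelong agent. For a sufficiently large absolute constant $c$, set

$$\eta=\frac1{\lceil16DH/\xi\rceil},\qquad m=\Big\lceil c\,\frac{H^2}{\eta^2}\log\frac{nHD}{\xi}\Big\rceil,\qquad R=\frac{3mH^2}{\eta},$$

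$$q=\frac{\xi}{8DHR},\qquad \Lambda=\Big\lceil\frac{20DH}{\xi q}\Big\rceil,\qquad\theta=\exp(-2m\eta^2/H^2).$$

We have $\theta\le(nHD/\xi)^{-2c}$, while $\Lambda$ is at most $c$ times a fixed polynomial in $nHD/\xi$. We can therefore choose $c$ so that

$$\theta\,\big(8(nH/\eta)^2+2DH\Lambda n+3nD\big)\le\xi/(4H).\tag{2}$$

### A. The Value Table

Both learners keep a table $Q$, initialized to $H-h+1$ in layer $h$. Let $V(s)=\max_aQ(s,a)$, and let $z(s)$ be the greedy pair at $s$, with ties broken in a fixed order. Entries are lowered by two rules.

- *Base rule.* Each pair $z$ holds a private batch of $m$ outcomes from $P_0(z)$. If the batch mean of $r+V(s')$ is below $Q(z)-3\eta$, lower $Q(z)$ by $\eta$ and replace the batch. Initially and after every change to the table, apply this rule to the first qualifying pair in a fixed order until none qualifies.
- *Report rule.* A step at $z$ has a *target* $y=r+V(s')$, which the learner may *report* to $z$ before its next step there. Reports to $z$ are divided into consecutive groups of $m$. If a newly completed group has mean below $Q(z)-3\eta$, lower $Q(z)$ by $\eta$.

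Entries stay nonnegative, so each is lowered at most $H/\eta$ times. The base rule thus needs at most $2nmH/\eta$ samples, which can all be drawn in advance. Nothing done at one layer affects the table at later layers.

The *residual* of a step at $z$ is $x=Q(z)-y-4\eta$, where $Q(z)$ is read when the step is taken. For analysis, the *clipped* version of a learner projects every batch mean in the base rule onto the interval $[P_0V(z)-\eta,\,P_0V(z)+\eta]$.

**Lemma 2.** *Suppose the private batches are used only by the base rule.*

*(a) A learner and its clipped version coincide except with probability $8(nH/\eta)^2\theta$.*

*The clipped version has the following properties.*

*(b) At every step, $Q(z)\le P_0V(z)+4\eta$ for all $z$.*

*(c) The residuals of any consecutive sequence of reported steps at one pair sum to at most $R$.*

*(d) Suppose the decision to report is made before the outcome is drawn, and each reported outcome comes from a law $P$ with $PV^*(z)\ge Q^*(z)-\eta$. Then $Q\ge Q^*$ at all times, except with probability at most $\theta$ times the expected number of reports.*

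### B. Learning with Pauses

A direct approach would solve level $d-1$ from every state visited at level $d$. Its natural analysis requires $H$ times more accuracy at each lower level, giving an overhead exponential in $D$. Algorithm 1 avoids this by rehearsing only at the start of a trajectory and after *marked* pairs. Marks are assigned at random, so the algorithm never has to test whether two simulators differ.

For $T\ge\Lambda k_{D-1}$ and $1\le d\le D$, define

$$w_d=\min\Big\{1,\frac{T}{\Lambda k_{d-1}}\Big\},\qquad w_0=w_1,\qquad p_d=\frac{w_{d-1}}{w_d}.$$

Thus $w_D=1$, $p_1=1$, and $0<p_d\le1$.

**Algorithm 1** Nested Rehearsal

```
Initialize the table, and set the mark ℓ(z) := 0 for all z
for each of T real episodes, with start state s: RUN(D, s, D)

procedure RUN(0, s, e)
    while s ≠ end and ℓ(z(s)) = 0:  s := STEP(z(s), e)
    return s

procedure RUN(d, s, e)                    // 1 ≤ d ≤ e
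    while s ≠ end:
        while a fresh coin with Pr(heads) = p_d shows tails:
            RUN(d−1, s, d−1)              // rehearsal
        s := RUN(d−1, s, e)               // performance
        if s = end or ℓ(z(s)) > d: return s
        s := STEP(z(s), e)                // here ℓ(z(s)) = d
    return s

procedure STEP(z, e)
    if ℓ(z) ≥ 1: schedule a report to z
    draw (r, s') from Σ_e at z
    with probability q: ℓ(z) := e
    return s'
```

The target of a scheduled report is evaluated and delivered when the same trajectory next enters $\mathrm{RUN}(0,s',e)$, which is after the rehearsals at $s'$. If $s'=\mathsf{end}$, this happens at once. Targets of unreported steps are also evaluated at once.

**Theorem 2.** *If $\Lambda k_{D-1}\le T\le2\Lambda n$, Algorithm 1 has regret at most $\xi T$. For $1\le d<D$, it draws at most $2H\Lambda k_{d-1}$ samples from $\Sigma_d$ in expectation.*

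Intuitively, a performance is a rehearsal that was randomly selected to run in a better environment. It therefore inherits only a fraction $p_d$ of the learning mistakes made below.

### C. Learning without Pauses

An agent that cannot pause must store outcomes from higher levels and replay them in simulation. Write $K_d=K_{0,d}$, and let $f\ge1$ be the largest $d\le D$ with $bk_{d-1}\ge k_0$. Then $K_f=k_0$, and $K_d=bk_{d-1}$ for $d>f$.

For $d>f$, the level-$d$ *pool* of $z$ consists of the first $bm$ outcomes drawn from $\Sigma_d$ at $z$. In this subsection, $\ell(z)$ is the highest level at which $z$ has a complete pool, or $f$ if it has none. If $b=\infty$, then $f=D$ and there are no pools.

**Algorithm 2** Rehearsal Between Episodes

```
Initialize the table
repeat until T rounds of level D (real episodes) are complete:
    draw a level d from {f, ..., D} with probability proportional to K_d
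    run a greedy trajectory from μ; at each pair z:
        if ℓ(z) > d: draw uniformly from the level-ℓ(z) pool of z
        else:        draw from Σ_d
    if d = f: report all targets of the round
    else:     update the level-d pools
```

**Theorem 3.** *If $\Lambda K_D\le T\le2\Lambda K_D$, Algorithm 2 never pauses and has regret at most $\xi T$. For $1\le d<D$, it draws at most $2H\Lambda K_d$ samples from $\Sigma_d$ in expectation.*

### D. From Average Regret to Lifetime Cost

Small average regret still permits long stretches of suboptimal episodes. We remove these by mixing independent copies of a learner at random ages, while a small fraction of the episodes trains their replacements.

**Lemma 3.** *Let $\xi=\epsilon^2/(256H)$ and $T_i=2^iT_0$ for $0\le i\le J$. Suppose learner $\mathcal A_i$ has regret at most $\xi T_i$ over $T_i$ episodes, and $\mathcal A_J$ fixes a policy before each episode. Let $G$ be a multiple of 4 with*

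$$c'(H/\epsilon)^2\log(HT_J/\epsilon)\le G\le T_0,$$

*where $c'$ is a sufficiently large absolute constant. There is a lifelong agent that runs $G$ copies of each $\mathcal A_i$ for at most $T_i$ episodes each, and uses no other samples or pauses. With probability at least $0.995$, it has at most $GT_0$ suboptimal episodes.*

## VI. CONCLUSIONS

We have determined the minimax cost of a chain of optimistic simulators as a function of their prices, their error counts, the branching of the real dynamics, and the price of a pause. A real error can lead to states that no simulator had reason to examine. If the robot can pause there, or if the dynamics have few outcomes, the savings from different simulators combine. With no pauses and unrestricted branching, one simulator is as good as the whole chain in the worst case.

The polynomial overhead in Theorem 1 is large and has not been optimized. The analysis also assumes a common state space, known error counts, and exact agreement outside the error sets. Relaxing these conditions remains future work.

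## APPENDIX

*Proof of Lemma 1:* Fix $j<d$ and set

$$\kappa=\lfloor k_{d-1}/3\rfloor,\quad\nu=\min\{b,\lfloor k_j/(3\kappa)\rfloor\},\quad K=\kappa\nu,\quad B=\lfloor n/(3K)\rfloor.$$

These are positive integers satisfying $K_{j,d}/6\le K\le k_j/3$ and $KB\ge n/6$.

Layer 1 contains $\kappa$ *gates* with one action each, and $\mu$ is uniform on them. Layer 2 contains $K$ blocks of $B$ *leaves*, with $\nu$ blocks assigned to each gate. Every leaf has two actions, both ending the episode. Independently in each block, choose a uniform *special* leaf and a uniform *bad* action at that leaf. The laws are as follows.

- At levels below $d$, a gate pays 1 and ends the episode. At the other levels, it pays 0 and moves to the special leaf of a uniformly chosen one of its blocks.
- Leaf actions pay 1, except that bad actions pay 0 at levels above $j$.

There are $\kappa+2KB\le n$ pairs. Levels up to $j$ have $\kappa+K\le k_j$ errors, levels strictly between $j$ and $d$ have $\kappa\le k_{d-1}$, and the rest have none. Every nonterminal state has $V^*=1$, and real laws have at most $\nu\le b$ outcomes. Assumptions 1–3 therefore hold.

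Modify the agent so that it switches to a fixed policy just before its spending on samples and pauses would exceed $C$. This changes its run with probability at most $0.01$. Let $T=\lceil K/4\rceil$. Returns lie in $[0,1]$, so the original agent has regret at most $\epsilon T+C/c_D+0.01T$ over $T$ episodes. If $C<c_dK/100$, the modified agent consequently has

$$\text{regret}\le0.12\,T+C/c_D<0.16\,T.\tag{3}$$

Call a real action *blind* if it is taken at a leaf not previously sampled at any level above $j$, including the real world. Given the history, a blind action is bad with probability $1/2$.

For (a), take $j=d-1$ and suppose $600C<c_dk_{d-1}$. Then $C<c_dK/100$, so (3) holds. Each of the first $T$ episodes enters a block unseen in earlier real episodes with probability at least $3/4$. Fewer than $K/100\le0.04T$ leaves are sampled in simulators above level $j$. The expected number of blind actions is thus at least $0.71T$, contradicting (3).

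For (b), suppose the inequality fails. Then (3) holds, there are fewer than $K/100$ pauses, and there are fewer than $K/100$ simulated samples at levels $d$ and above. Call a simulated leaf sample above level $j$ a *probe*. There are fewer than $n/600\le KB/100$ probes. A block is *exposed* once a real or simulated gate outcome lands in it, or a probe hits its special leaf.

Fix a block. Condition on the agent's coins, the secrets of the other blocks, the start states, and the block indices drawn by the gates. Until this block is exposed, no observation depends on its secret. Hence there is a fixed list of $t\le B$ distinct leaves that the agent probes in order, provided none is special, before a gate lands in the block or the $T$ episodes end.

The block is first exposed by a probe with probability $t/B$. The expected number of probes in it is at least

$$\sum_{i=1}^t\Big(1-\frac{i-1}{B}\Big)\ge\frac t2.$$

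Averaging and summing over blocks, probes expose at most $(2/B)(KB/100)=K/50$ blocks in expectation.

At the start of any of the first $T$ episodes, the expected number of exposed blocks is therefore less than $K/4+K/100+K/50<K/2$. The episode enters an independent uniform block. If that block was unexposed and the episode contains no pause, its leaf action is blind. The expected number of blind actions is at least $T/2-K/100\ge0.46T$. This gives regret at least $0.23T$, contradicting (3). ∎

*Proof of Lemma 2:* For (a), fix a pair and one batch in its sequence of batches. Consider a modified run in which this batch never triggers the base rule. That run is independent of the batch and passes through at most $2nH/\eta$ tables. By Hoeffding's inequality, the batch mean is within $\eta$ of $P_0V(z)$ for all these tables, except with probability $4nH\theta/\eta$. The true and modified runs have the same tables up to and including the test that discards the batch. A union bound over at most $2nH/\eta$ batches proves (a).

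For (b), once the base rule has stopped, the clipped mean is at least $Q(z)-3\eta$ and at most $P_0V(z)+\eta$.

For (c), consider a complete group in the sequence. If $Q(z)$ stays constant from its first step through the processing of its last report, its residuals have nonpositive sum. At most $H/\eta$ groups see a change, and at most two are only partly included. Each such group contributes at most $mH$, and $mH(H/\eta+2)\le R$.

For (d), condition on a group being started. By the Azuma–Hoeffding inequality, the probability that it is completed with mean of $r+V^*(s')$ below $Q^*(z)-2\eta$ is at most $\theta$. Summing over started groups gives the stated failure probability.

Outside this event, suppose $Q\ge Q^*$ has held so far. Every completed group then has mean target at least $Q^*(z)-2\eta$. By Assumption 2, every clipped batch mean is at least $Q^*(z)-\eta$. Either rule can fire only if $Q(z)-3\eta>Q^*(z)-2\eta$, so lowering $Q(z)$ by $\eta$ preserves the inequality. ∎

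*Proof of Theorem 2:* The *rank* of a step is the mark of its pair just before the step. By induction on $d$, a call $\mathrm{RUN}(d,\cdot,\cdot)$ returns either $\mathsf{end}$ or a state whose greedy pair has mark above $d$. Hence the steps of rank $d$ are exactly those taken directly by such calls, and marks never decrease. Each call launches at most $H/p_d$ subcalls in expectation, so all expected counts below are finite.

The *own steps* of a call are its direct steps together with the own steps of its performances. They form a trajectory of length at most $H$. Let $X$ be the sum of their residuals. Between the evaluation of one target and the next own step, the table does not change at the current or later layers. If the call has any own steps, the sum therefore telescopes:

$$X=V(s_{\rm first})-\sum r-V(s_{\rm last})-4\eta\cdot(\text{length}).\tag{4}$$

The two values are read at the first step and at the evaluation of the last target, respectively. In particular, $|X|\le2H$.

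Let $L_d$ and $\Delta_d$ be the expected sums of the lengths and of $X$, respectively, over all calls $\mathrm{RUN}(d,\cdot,\cdot)$.

*Step 1: steps at wrong pairs.* Consider steps of rank below $d$, at pairs in $W_{d-1}$, executed in some $\Sigma_e$ with $e\ge d$. Each raises its pair's mark to at least $d$ with probability $q$, which can happen only once per pair. The expected number of these steps is therefore at most $k_{d-1}/q$.

*Step 2: coupling.* Every call of $\mathrm{RUN}(d-1,\cdot,\cdot)$ is launched by one coin toss, as a rehearsal on tails and as a performance on heads. Condition on the history before the toss. Let $u$ be the probability that the performance would take an own step in $W_{d-1}$.

Run the two alternatives with common randomness. Outside $W_{d-1}$, their sampling laws agree. They may assign different marks to pairs they have left, and the performance may deliver a report pending from an earlier step. These differences concern only layers before the current state, so they cannot affect the rest of the call. The alternatives therefore have the same length and the same $X$, except with probability $u$.

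Let $a$ be the conditional mean of $X$ on heads, and let $\bar a$ be its conditional mean before the toss. Then $a\le\bar a+4Hu$, so $p_da\le p_d\bar a+4Hp_du$. By Step 1, the expected sum of $p_du$ over all tosses is at most $k_{d-1}/q$. Summing over tosses gives

$$\mathbb E\sum_{\text{performances of }\mathrm{RUN}(d-1)}X\ \le\ p_d\Delta_{d-1}+4Hk_{d-1}/q.\tag{5}$$

These performances have expected total length at most $L_d$. The same comparison for lengths, in the opposite direction, gives

$$p_dL_{d-1}\le L_d+Hk_{d-1}/q.\tag{6}$$

*Step 3: samples.* Multiply (6) by $w_d$. Since $w_dp_d=w_{d-1}$ and $w_dk_{d-1}\le T/\Lambda$,

$$w_{d-1}L_{d-1}\le w_dL_d+HT/(\Lambda q).$$

We have $L_D\le HT$ and $\Lambda q\ge D$, so

$$w_dL_d\le2HT\quad\text{for all }d.\tag{7}$$

For $1\le d<D$, samples from $\Sigma_d$ are own steps of rehearsals $\mathrm{RUN}(d,\cdot,d)$. If $w_d=1$, then $p_{d+1}=1$ and there are none. Otherwise (7) bounds their expected number by $2H\Lambda k_{d-1}$. The expected number of steps at all levels is thus at most $2DH\Lambda n$. These counts hold with or without clipping.

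*Step 4: residuals.* Now use the clipped version. By Lemma 2(b), a step of rank 0 outside $W_0$ has nonpositive conditional mean residual. Step 1 then gives $\Delta_0\le Hk_0/q$.

For $d\ge1$, a pair receives mark $d$ only from a step in $\Sigma_d$. The expected number of pairs ever marked $d$ is therefore at most $qL_d$. The rank-$d$ steps at any one pair form a consecutive sequence of reported steps. Lemma 2(c) and (5) give

$$\Delta_d\le p_d\Delta_{d-1}+4Hk_{d-1}/q+RqL_d.$$

Multiplying by $w_d$, summing over $d$, and using (7), we obtain

$$\Delta_D\le\frac{5DHT}{\Lambda q}+2DHRqT\le\frac{\xi T}{2}.$$

Each call $\mathrm{RUN}(D,s,D)$ is a complete real episode. By (4), the expected sum over episodes of $V(s_{\rm first})$ minus the return is at most $\Delta_D+4\eta HT\le3\xi T/4$. Lemma 2(d) gives $V\ge V^*$ with high probability. By (2), the exceptional events in Lemma 2(a) and (d) add at most $\xi T/4$ to the regret. ∎

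*Proof of Theorem 3:* Call the level-$d$ pool of $z$ *sound* if its empirical law $\hat P$ satisfies two conditions:

- $\hat PV^*(z)\ge Q^*(z)-\eta$;
- if $z\notin W_d$, then $\hat P$ is within total variation distance $\eta/H$ of $P_D(z)$.

Hoeffding's inequality, with a union bound over at most $2^b$ sets of outcomes, shows that a pool is unsound with probability at most $\theta+(2\theta)^b\le3\theta$. For the regret analysis, use the clipped learner and replace draws from an unsound pool by draws from $P_d(z)$. The replacement changes the run with probability at most $3nD\theta$.

Put $\lambda=T/K_D\in[\Lambda,2\Lambda]$. The level of a round is independent of the past. For any bounded quantity $\varphi$ determined before each round, the number

$$\langle\varphi\rangle=\frac1{\lambda K_d}\,\mathbb E\sum_{\text{rounds of level }d}\varphi$$

is therefore the same for every $d\in\{f,\dots,D\}$. Taking $d=D$ shows that $\langle1\rangle=1$. This proves the sample bounds, with or without the modifications, and bounds the expected number of steps by $2DH\Lambda n$.

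Call $z$ *dirty* if $z\in W_{\ell(z)}$. Let $\pi$ be the greedy policy at the start of a round, let $v^\pi$ be its real value, and put $\Gamma=\mathbb E_\mu V-v^\pi$. For $f\le i<D$, let $u_i$ be the probability that $\pi$ meets a dirty pair in the real world and the first one has $\ell(z)=i$.

At a pair that is not dirty, a round of any level uses a law within $\eta/H$ of the real law. The round can thus be coupled with a real execution of $\pi$ so that, except with probability $\eta$, they agree until the first dirty pair or the end.

For a round of level $f$, let $\bar X$ be the conditional expected sum of residuals. Telescoping and the coupling give

$$\Gamma\le\bar X+5\eta H+H\sum_{i=f}^{D-1}u_i.\tag{8}$$

Over all such rounds, pairs in $W_0$ contribute at most $Rk_0$ by Lemma 2(c). Any other step has conditional mean residual at most $\eta$, by Lemma 2(b) and soundness. Since $K_f=k_0$, we have $\langle\bar X\rangle\le R/\Lambda+\eta H$.

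In a round of level $i+1$, the probability of meeting a dirty pair with $\ell(z)=i$ is at least $u_i-\eta$. That event adds an outcome to an incomplete level-$(i+1)$ pool of a pair in $W_i$. It can occur at most $bmk_i=mK_{i+1}$ times. Hence $\langle u_i\rangle\le\eta+m/\Lambda$.

Substituting in (8),

$$\langle\Gamma\rangle\le(6+D)\eta H+(R+DHm)/\Lambda\le3\xi/4.$$

The expected sum of $\Gamma$ over the real episodes is $T\langle\Gamma\rangle$. Soundness and Assumption 2 allow us to apply Lemma 2(d). By (2), all exceptional events add at most $\xi T/4$ to the regret. ∎

*Proof of Lemma 3:* Put $\alpha=\epsilon/(4H)$ and $\gamma=\alpha/16$, so that $\xi/\gamma=\epsilon/4$. Generation $i$ consists of $G$ independent copies of $\mathcal A_i$. Each copy draws a warm-up length $\tau$ uniformly from $\{0,\dots,\lfloor\gamma T_i\rfloor\}$. The agent proceeds in stages.

1) It runs each copy of generation 0 through its warm-up.
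2) For each $i=0,\dots,J-1$, it repeats the following until generation $i+1$ is warmed up. With probability $\alpha$, the next episode goes to an unfinished warm-up of generation $i+1$. Otherwise it goes to a uniformly chosen copy of generation $i$.
3) It records the next policy of each copy of generation $J$. Every later episode uses a uniformly chosen one of these policies.

The first stage has at most $GT_0$ episodes. We show that, with high probability, no later episode is suboptimal.

Warming up generation $i+1$ takes at most $2\gamma GT_i=\alpha GT_i/8$ episodes. By Chernoff bounds, the corresponding stage ends within $GT_i/4$ episodes and gives each generation-$i$ copy at most $T_i/2$ of them, except with probability

$$\exp(-\alpha GT_i/32)+G\exp(-T_i/12).$$

If either limit would be exceeded, the agent switches to a fixed policy.

For one copy of $\mathcal A_i$, let $Y(a)\in[0,H]$ be $v^*$ minus the conditional expected return of its episode number $a+1$. Then $\sum_{a<T_i}\mathbb EY(a)\le\xi T_i$. For every fixed $a\le T_i/2$, it follows that

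$$\mathbb EY(\tau+a)\le\xi/\gamma=\epsilon/4.$$

The schedule of the stage that warms up generation $i+1$ is independent of the runs and warm-up lengths of generation $i$. Given this schedule, the $G$ current values of $Y$ at any episode are independent. By Hoeffding's inequality, their average exceeds $\epsilon/2$ with probability at most $\exp(-G\epsilon^2/(8H^2))$. Otherwise the episode's conditional expected loss is at most $\epsilon/2+\alpha H<\epsilon$. One further application covers the entire final stage.

Since $T_0\ge G$, the total failure probability is at most

$$J\big(e^{-\alpha G^2/32}+Ge^{-G/12}\big)+(GT_J+1)\,e^{-G\epsilon^2/(8H^2)},$$

which is below $0.005$ for large $c'$. ∎

*Proof of Theorem 1:* For the lower bound, let $C$ be attainable, and let $j<D$ be the largest index with $c_jn\le600C$. Such an index exists because $c_0=0$.

We claim that $\min\{\sigma,c_d\}K_{j,d}\le600C$ for all $d>j$. If $j<D-1$, this follows from Lemma 1(b) and $c_{j+1}n>600C$. If $j=D-1$, it follows because the second term in that lemma's minimum is at most $c_Dn$. Together with Lemma 1(a), this gives $\Phi\le600(2D+1)C$.

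For the upper bound, let $j$ minimize (1) and take $\xi$ as in Lemma 3. Theorems 2 and 3 apply, with the same parameters, to any subsequence of levels that starts at $j$ and ends at $D$. Level $j$ plays the role of $\Sigma_0$, at a cost of at most $2c_jnmH/\eta$ per copy.

Below we always have $\Lambda\le T_0\le T_J\le2\Lambda n$. For large $c$, Lemma 3 thus applies with $G=O((H/\epsilon)^2\log(nHD/\epsilon))\le\Lambda$.

If $\sigma\ge c_D$, take $J=0$ and use Algorithm 2 on levels $j,\dots,D$, with $T_0=\Lambda K_{j,D}$. Each copy has expected cost at most $2H\Lambda c_dK_{j,d}$ at level $d$, for $j<d<D$. The suboptimal episodes cost at most $G\Lambda c_DK_{j,D}$. Since $\min\{\sigma,c_d\}=c_d$, these are polynomial multiples of terms in (1).

If $\sigma<c_D$, let $g$ be the smallest level above $j$ with $c_g>\sigma$. Set $T_0=\Lambda k_{D-1}$, and let $J\ge0$ be minimal with $T_J\ge\Lambda K_{j,g}$. Because $K_{j,g}\ge k_{D-1}$, we have $T_J\le2\Lambda K_{j,g}$ and $J\le\log_2(2n)$.

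For $i<J$, let $\mathcal A_i$ be Algorithm 1 on levels $j,\dots,D$. Let $\mathcal A_J$ be Algorithm 2 on levels $j,\dots,g-1,D$. For this shorter chain, the quantity $K_D$ in Theorem 3 equals $K_{j,g}$, so that theorem applies. Apart from level $j$, the costs are as follows.

- Each copy of Algorithm 1 has expected sample cost at most $2H\Lambda\sum_{j<d<D}c_dk_{d-1}$.
- Each copy of Algorithm 2 has expected sample cost at most $2H\Lambda\sum_{j<d<g}c_dK_{j,d}$, and $c_d\le\sigma$ throughout this sum.
- Suboptimal episodes cost at most $G\Lambda c_Dk_{D-1}$.
- Pauses cost at most $\sigma HG\sum_{i<J}T_i\le2HG\Lambda\sigma K_{j,g}$, and $\sigma<c_g$.

In both cases there are $G(J+1)$ copies, and every bound is a polynomial multiple of $\Phi$. The bound on suboptimal episodes fails with probability at most $0.005$. By Markov's inequality, the sample cost exceeds 200 times its expectation with probability at most $0.005$. ∎

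*Proof of Corollary 1:* Write $\Psi=\sum_{d=1}^Dc_dk_{d-1}$.

For part 1, taking $j=0$ gives $\Phi\le\Psi$. Since $c_dk_{d-1}\le c_jn$ for $d\le j$, we also have $\Phi\ge\Psi/D$.

For part 2, $K_{j,d}=k_j$, so the sum in (1) lies between $c_Dk_j$ and $2Dc_Dk_j$. Algorithm 2 has $f=D$ and samples simulators only for the base rule. Those samples can be drawn in advance.

For part 3, let $\sigma=\infty$. Taking $j=0$ gives $\Phi\le(1+b)\Psi$. Alternatively, take the smallest $j$ with $k_j\le\sqrt n$, or $j=D-1$ if there is none. Both $c_jn$ and $c_Dk_j$ are then at most $\sqrt n\,\Psi$, so $\Phi\le(D+2)\sqrt n\,\Psi$.

To attain the ratio, let $t=\lfloor\min\{b,\sqrt n\}\rfloor$, which we may assume is at least 3. Take $D=2$, $k_0=c_2=t$, $k_1=3$, and $c_1=1$. Then $\Psi=4t$, while $\Phi\ge\min\{t^2,n\}=t^2$.

For part 4, the upper bound is the agent of part 2 with $j=0$. For the lower bound, use the construction of Lemma 1 with $j=0$ and $d=D$. Simulated trajectories end at the gates, and $\Sigma_0$ does not depend on the secrets. Every first real visit to a block is therefore blind. The argument for Lemma 1(a) gives $C\ge c_DK/100\ge c_Dk_0/600$. ∎
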